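# The harmonically confined Riesz gas against a hard wall: the density from one contour integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short derivation of the large-$N$ density of $N$ harmonically trapped particles on a line, kept at fixed temperature to the left of a hard wall. The particles repel through the potential $\operatorname{sgn}(k)|x|^{-k}$ with $k>-2$ (logarithmic at $k=0$). Kethepalli, Kulkarni, Kundu, Majumdar, Mukamel and Schehr treated the long-ranged case $k<1$ with the Sonin inversion formula and edge conditions taken from simulations. We replace both by one application of Cauchy's theorem, which gives the potential of a trial profile inside and outside its support. We prove their density profiles for all $k\ge-1$. For $-2<k<-1$ their profile consists of a bulk, a hole and a delta-peak at the wall. We show that it solves the saddle-point equation in the bulk but is not the equilibrium, and we determine the equilibrium for every wall position. When its bulk and peak coexist, the density diverges at both edges of the bulk. The amplitude of the peak is a continuous function of the wall position.

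## 1. Introduction

Particles with power-law repulsion model eigenvalues of random matrices, one-component plasmas and trapped ions. A common framework in one dimension is the Riesz gas, with energy

$$
E_k=\sum_{i=1}^N\frac{x_i^2}{2}+\sum_{i<j}V(x_i-x_j),\qquad V(x)=\operatorname{sgn}(k)\,|x|^{-k},\quad k>-2. \tag{1}
$$

At $k=0$ we take $V(x)=-\ln|x|$. Configurations carry the Boltzmann weight $e^{-\beta E_k}$, with $\beta>0$ fixed. The gas spreads over a length $L_N$, where $L_N^{k+2}$ equals $N$ for $k<1$, $N\ln N$ for $k=1$ and $N^k$ for $k>1$. We use the scaled positions $y_i=x_i/L_N$.

Without a wall, the scaled density was found by Agarwal et al. [2]:

$$
\rho^{\rm uc}(y)=A\,(l^2-y^2)^\gamma\quad(|y|<l),\qquad A\,B(\gamma+1,\gamma+1)\,(2l)^{2\gamma+1}=1. \tag{2}
$$

Here $B$ is the Beta function, and

$$
\gamma=\frac1k,\quad A=[2(k+1)\zeta_k]^{-1/k}\quad(k\ge1);\qquad
\gamma=\frac{k+1}{2},\quad A=\frac{\sin\pi\gamma}{2\pi\gamma|k|}\quad(k<1). \tag{3}
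$$

We set $\zeta_k=\zeta(k)$ for $k>1$ and $\zeta_1=1$. We also set $A=1/\pi$ at $k=0$ and $A=1/2$ at $k=-1$.

Now confine the particles to $y\le w$. The resulting density controls the large deviations of the rightmost particle [3]. It was computed for the log gas ($k=0$) in [4] and for the one-component plasma ($k=-1$) in [5]. Kethepalli et al. [1] treated all $k>-2$ and found three regimes: $k\ge1$, $-1<k<1$ and $-2<k\le-1$. In each of the last two they differentiate the saddle-point equation, invert it with the Sonin formula and evaluate the resulting nested fractional integrals. They then fix the free constants with the help of the edge behaviour seen in simulations.

A solution of the saddle-point equation is the equilibrium only if no particle can lower its energy by moving elsewhere. Frank [6] verified this for (2) when $k<1$, using Fourier transforms and analytic continuation in the exponent. Byun, Lee and Yoo [7] applied the same test to a gas lying entirely on the wall. For $-2<k<-1$ they obtained the exact threshold $w_0$ given below, and observed that it differs from the numerical threshold of [1]. They left open the description of the phase in which bulk and peak coexist. Li and Wang [8] have since analysed this phase near its endpoints in dimensions $d\ge2$, where the detached mass vanishes continuously.

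The purpose of this paper is to obtain the constrained density without inverting an integral equation. One contour integral gives both the saddle-point equation and the energy cost of leaving the support. The use of boundary phases of analytic functions for power-law kernels goes back to Carleman [9], and the basic potential formula on an interval appears in Pólya and Szegő [10]. Certifying a trial profile by convexity is also classical, and we use it as in [6].

For $-2<k<-1$, the equilibrium profile and the jump of the peak amplitude stated in [1] are incorrect. In that range we prove a corrected statement, and we also recover the formulas of [1] and identify what they describe.

Section 2 states the results, Section 3 proves them and Section 4 concludes. The Appendix justifies the large-$N$ energy functional, which [1] takes from [2].

## 2. Summary of the results

Let $\hat\rho_N=N^{-1}\sum_i\delta(y-y_i)$. For probability measures on $(-\infty,w]$ define

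$$
\mathcal E[\rho]=\int\frac{y^2}{2}\,d\rho+
\begin{cases}
\zeta_k\displaystyle\int\rho(y)^{k+1}dy, & k\ge1,\\[2mm]
\dfrac12\displaystyle\iint V(x-y)\,d\rho(x)\,d\rho(y), & k<1.
\end{cases} \tag{4}
$$

We put $\mathcal E=+\infty$ if the second moment is infinite, or if $k\ge1$ and $\rho$ has no density.

**Theorem.** *Fix $k>-2$, $\beta>0$ and $w\in\mathbb R$. The functional $\mathcal E$ has a unique minimiser $\rho^*$. As $N\to\infty$, $\hat\rho_N$ converges weakly to $\rho^*$ in probability, and the average density $\langle\hat\rho_N\rangle$ has the same weak limit. If $w\ge l$, then $\rho^*=\rho^{\rm uc}$. If $w<l$, then $\rho^*$ is as described in the following three regimes.*

*Regime 1 ($k\ge1$): short-ranged interactions.* The density is

$$
\rho^*(y)=A\,(a^2-y^2)^{1/k},\qquad a\le y\le w, \tag{5}
$$

where normalisation fixes a unique $a<-|w|$. It vanishes at $a$ and is finite and nonzero at the wall.

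*Regime 2 ($-1<k<1$): weakly long-ranged interactions.* The density is

$$
\rho^*(y)=A\,(y-a)^{\frac{k+1}2}(w-y)^{\frac{k-1}2}(c-y),\qquad a\le y<w. \tag{6}
$$

Here $c=w-\gamma(a+w)>w$, and $L=w-a$ is the unique positive root of

$$
2(k+2)\,w=(k+3)L-(2l)^{k+2}L^{-k-1}. \tag{7}
$$

In regimes 1 and 2 the length $w-a$ is of order $|w|^{-1/(k+1)}$ as $w\to-\infty$.

*Regime 3 ($-2<k\le-1$): strongly long-ranged interactions.* For $k=-1$ and $w>-1$, the density is $1/2$ on $[-1,w]$, with a peak of amplitude $(1-w)/2$ at $w$. For $k=-1$ and $w\le-1$, it is $\delta(y-w)$.

For $-2<k<-1$ put

$$
h_0=(2|k+1|)^{1/(k+2)},\qquad w_0=\frac{k+2}{2(k+1)}\,h_0<0 .
$$

If $w\le w_0$, then $\rho^*=\delta(y-w)$. If $w_0<w<l$, then

$$
\rho^*(y)=A\,[(y-a)(b-y)]^\gamma\,\frac{c-y}{w-y}\,\mathbb I[a<y<b]+D\,\delta(y-w), \tag{8}
$$

with $a<b<c<w$. In terms of the width $h$ of the hole and the ratio $r$ of bulk width to hole width,

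$$
b=w-h,\qquad a=b-rh,\qquad c=b+\theta h,\qquad D=h^{k+2}\,\frac{(1-\theta)(1+r)^\gamma}{k(k+1)}. \tag{9}
$$

The quantities $h$, $w$ and $\theta$ are explicit functions of $r$:

$$
h^{-k-2}=A\int_0^r[u(r-u)]^\gamma\,\frac{u+\theta}{u+1}\,du+\frac{(1-\theta)(1+r)^\gamma}{k(k+1)},\qquad
w=h\Big(1+\frac r2+\frac{1-\theta}{k+1}\Big), \tag{10}
$$

$$
\theta=\frac{\int_0^1t\,p_r(t)\,dt}{\int_0^1p_r(t)\,dt},\qquad p_r(t)=[t(t+r)]^\gamma(1-t)^{-2\gamma}. \tag{11}
$$

The map $r\mapsto w$ is an increasing bijection from $(0,\infty)$ onto $(w_0,l)$. The amplitude $D$ is continuous in $w$, with limits $1$ at $w_0$ and $0$ at $l$. This completes the statement of the Theorem.

For $k\ge-1$ these are the profiles of [1], whose $l_k(w)$ and $\tilde l_k(w)$ are our $-a$ and $c$. For $-2<k<-1$, Eqs. (15)–(18) of [1] give instead

$$
\rho^{I}(y)=A\,\frac{(y-a)^\gamma(b-y)^{\gamma+1}}{w-y}\,\mathbb I[a<y<b]-\frac{(a+w)\,[(w-a)(w-b)]^\gamma}{|k|(k+3)}\,\delta(y-w) \tag{12}
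$$

for $w>w_c$, where

$$
b=\frac{2w-(k+1)a}{k+3},\qquad w_c=\frac{k+2}{k+1}\,|k(k+1)|^{1/(k+2)} .
$$

**Proposition.** *Let $-2<k<-1$. The normalised profiles (12) with $a<b<w$ form a continuous branch joining $\delta(y-w_c)$ at $w=w_c$ to $\rho^{\rm uc}$ at $w=l$. Each solves the saddle-point equation on its bulk, but none minimises $\mathcal E$. Their energy crosses that of $\delta(y-w)$, and every crossing has $w>w_0$.*

## 3. Derivation

In this section we minimise $\mathcal E$. The convergence statement is proved in the Appendix.

For $k<1$, the potential of a profile $\rho$ is

$$
U(x)=\frac{x^2}{2}+\int V(x-y)\,d\rho(y).
$$

We use one classical fact, the positivity of the Riesz kernel (see [11, Chapter 4] and the proof of [6, Lemma 6]). For $-2<k<1$, let $\nu\ne0$ be a difference of two probability measures with finite $\mathcal E$. Then $\iint V(x-y)\,d\nu\,d\nu>0$. The reason is that, away from $q=0$, the Fourier transform of $V$ is a positive multiple of $|q|^{k-1}$.

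With $\nu=\sigma-\rho$ we have

$$
\mathcal E[\sigma]-\mathcal E[\rho]=\int U\,d\nu+\frac12\iint V(x-y)\,d\nu\,d\nu. \tag{13}
$$

Hence a compactly supported probability measure $\rho$ is the unique minimiser if, for some constant $\mu$,

$$
U=\mu\ \text{ on the support of }\rho,\qquad U\ge\mu\ \text{ on }(-\infty,w]. \tag{14}
$$

The following identity computes $U$ for all the extended profiles we need, apart from the elementary case $k=-1$. Given $a<b\le w$, set

$$
c=w-\gamma(a+b),\qquad f(y)=|(y-a)(y-b)|^\gamma\,\frac{c-y}{w-y},\qquad
\rho=Af\,\mathbb I[a<y<b]+D\,\delta(y-w). \tag{15}
$$

We consider three cases:

- (i) $a+b=0$, so that the fraction in $f$ equals $1$, and $D=0$;
- (ii) $k>-1$, $b=w$ and $D=0$;
- (iii) $k<-1$, $b<w$ and $D=-(a+b)\,[(w-a)(w-b)]^\gamma/(2|k|)$.

At this stage $\rho$ need not be positive or normalised.

**Lemma.** *Let $-2<k<1$ and $k\ne-1$. In each of the three cases there is a constant $\mu$ such that, for all $x\le w$,*

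$$
U(x)=\mu+\kappa\int_{I_x}\frac{f(y)}{|x-y|^k}\,dy,\qquad \kappa=\frac{\sin\pi k}{\pi k(k+1)}>0 . \tag{16}
$$

*Here $I_x=(x,a)$ for $x<a$, $I_x$ is empty for $a\le x\le b$, and $I_x=(b,x)$ for $x>b$. At $k=0$ we take $\kappa=1$.*

*Proof.* Suppose first that $k\ne0$. In the upper half-plane, with principal powers, let

$$
F(z)=(z-a)^\gamma(z-b)^\gamma\,\frac{z-c}{z-w}\,(z-x)^{-k}.
$$

By the choice of $c$, the product of the first three factors is $z^{k+1}(1+gz^{-2}+O(z^{-3}))$ at infinity, with $g$ real and independent of $x$. Therefore

$$
F(z)=z+kx+\frac{g+k\gamma x^2}{z}+O(z^{-2}).
$$

On the real axis, $F(y+i0)=e^{i\pi\phi}f(y)|x-y|^{-k}$. Since $2\gamma=k+1$, the phase $\phi$ takes the following values.

| | $y<a$ | $a<y<b$ | $y>b$ |
|---|---|---|---|
| $y<x$ | $1$ | $1-\gamma$ | $-k$ |
| $y>x$ | $k+1$ | $\gamma$ | $0$ |

Thus $\sin\pi\phi$ equals $\sin\pi\gamma$ throughout $(a,b)$, equals $-\sin\pi k$ on $I_x$, and vanishes elsewhere.

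In case (iii) with $x<w$, the function $F$ has a simple pole at $w$, with residue $-2\gamma kD\,V(x-w)$. All other real singularities are integrable, even when $x$ coincides with $a$, $b$ or $w$. Indeed, the possible exponents are $\gamma$, $-k$ and $1-\gamma$, together with $\gamma-1$ and $-\gamma$ in case (ii) and $-k-1$ in case (iii). All of them exceed $-1$.

Integrate $F$ around a large upper half-disc, passing above the real singularities, and take imaginary parts. The terms $z+kx$ contribute a real number on the large arc. In the limit, Cauchy's theorem gives

$$
\sin\pi\gamma\int_a^b\frac{f(y)\,dy}{|x-y|^k}-\sin\pi k\int_{I_x}\frac{f(y)\,dy}{|x-y|^k}+2\pi\gamma kD\,V(x-w)+\pi(g+k\gamma x^2)=0,
$$

where the third term is absent in cases (i) and (ii). Dividing by $2\pi\gamma k$ gives (16), with $\mu=-g/(2\gamma k)$.

For the log gas, keep $a,b,w$ fixed and let $k\downarrow0$. Write $A|x-y|^{-k}=A+kA\,(|x-y|^{-k}-1)/k$ and absorb the constant $A\int_a^bf$ into $\mu$. Since $kA\to1/\pi$, dominated convergence gives (16) at $k=0$. ∎

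Case (i) with $b=l$ is the profile (2), and there $f\ge0$. So (14) holds, and $\rho^*=\rho^{\rm uc}$ for $w\ge l$ whenever the Lemma applies.

### 3.1. Regime 1 ($k\ge1$): short-ranged interactions

The functional is local, and the Lemma is not needed. Take $\rho(y)=A(a^2-y^2)_+^{1/k}$ on $y\le w$, with $a<0$. Its mass increases continuously and strictly from $0$ to $\infty$ as $|a|$ increases from $\max(0,-w)$. So exactly one value of $a$ normalises it. This value is $-l$ if $w\ge l$, and satisfies $|a|>\max(l,|w|)$ if $w<l$.

The role of the potential is played by

$$
U(y)=\frac{y^2}2+(k+1)\zeta_k\,\rho(y)^k=\frac12\max(y^2,a^2). \tag{17}
$$

For any other probability density $\sigma$ of finite energy, strict convexity of $t^{k+1}$ gives $\mathcal E[\sigma]-\mathcal E[\rho]>\int U\,(\sigma-\rho)\,dy\ge0$. Hence $\rho=\rho^*$.

For $w<0$ and $L=w-a$, the normalisation reads $A\int_0^L[u(2|w|+2L-u)]^{1/k}du=1$. As $w\to-\infty$ this forces $L\to0$, and then $|w|L^{k+1}$ tends to a positive constant.

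### 3.2. Regime 2 ($-1<k<1$): weakly long-ranged interactions

Let $w<l$ and use case (ii), which is the profile (6). With $L=w-a$ we have $c-y=(w-y)+\gamma(L-2w)$, so the mass is a sum of two Beta integrals. By (2) and the relation $\gamma B(\gamma+1,\gamma)=(k+2)B(\gamma+1,\gamma+1)$, the normalisation is

$$
L^{k+1}\,\big[L+(k+2)(L-2w)\big]=(2l)^{k+2}. \tag{18}
$$

This is (7). The right side of (7) is strictly increasing in $L$, tends to $-\infty$ as $L\to0$, and equals $2(k+2)l$ at $L=2l$. So there is a unique root, and it satisfies $L<2l$.

Equation (18) now forces $L>2w$, that is, $c>w$. Hence $f\ge0$ on $(-\infty,w)$. This makes $\rho$ a probability measure and, by (16), gives (14). Thus $\rho=\rho^*$. Finally, (7) shows that $|w|L^{k+1}$ tends to a positive constant as $w\to-\infty$.

### 3.3. Regime 3 ($-2<k\le-1$): strongly long-ranged interactions

For $k=-1$ we have $l=1$, and $U'(x)=x+1-2\rho((-\infty,x])$ for $x<w$. For each profile stated in the Theorem, $U'$ is negative to the left of the support, zero in the bulk and positive to the right of the support. So (14) holds.

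From now on $-2<k<-1$, so that $-1/2<\gamma<0$.

*The pure peak.* For $\rho=\delta(y-w)$ and $t>0$,

$$
U(w-t)-U(w)=t\,\big(t/2-t^{|k|-1}-w\big).
$$

The convex function $t/2-t^{|k|-1}$ has its minimum $w_0$ at $t=h_0$. So (14) holds exactly when $w\le w_0$, as found in [7].

*Bulk and peak.* Use case (iii), and write $b=w-h$, $a=b-rh$ and $c=b+\theta h$, with $h,r>0$ and $0\le\theta<1$. The relation $c=w-\gamma(a+b)$ becomes the second equation of (10), and the amplitude $D$ takes the form in (9). After the substitution $y=b-hu$, the normalisation becomes the first equation of (10).

Both the bulk density and $D$ are positive. Thus every pair $(r,\theta)$ defines a wall position $w$ and a probability measure of the form (8). By the Lemma, $U=\mu$ on $[a,b]$ and $U\ge\mu$ to the left of $a$.

It remains to examine the hole and the wall. Put $x=b+hs$ with $0<s\le1$, and substitute $y=b+ht$ in (16):

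$$
U(b+hs)-\mu=\kappa h^2\int_0^1(\theta-t)\,q_s(t)\,p_r(t)\,dt,\qquad q_s(t)=\Big(\frac{(s-t)_+}{1-t}\Big)^{|k|}. \tag{19}
$$

Since $q_1=1$, the condition $U(w)=\mu$ is exactly (11), and this value of $\theta$ lies in $(0,1)$. With this choice, subtracting a constant from $q_s$ does not change the integral. As $q_s(t)$ is nonincreasing in $t$, Chebyshev's argument gives

$$
U(b+hs)-\mu=\kappa h^2\int_0^1(\theta-t)\,\big[q_s(t)-q_s(\theta)\big]\,p_r(t)\,dt\ \ge\ 0 .
$$

So (14) holds. For every $r>0$, the profile (8)–(11) is therefore the unique minimiser for the wall position $w(r)$.

*The range of wall positions.* The bound $p_r(t)\le t^{2\gamma}$ and dominated convergence show that $\theta$ is continuous on $r\ge0$. Substituting $u=rv$ in (10) then shows that $h$, $w$ and $D$ are continuous in $r$, and gives the following limits.

- As $r\to0$, $\theta$ tends to $(k+2)/2$, the mean of the Beta weight $t^{2\gamma}(1-t)^{-2\gamma}$. The integral in (10) is $O(r^{k+2})$. Hence $h\to h_0$, $w\to w_0$ and $D\to1$.
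- As $r\to\infty$, we have $(rh)^{-k-2}\to AB(\gamma+1,\gamma+1)=(2l)^{-k-2}$. Hence $rh\to2l$, $h\to0$, $w\to l$ and $D\to0$.

The map $r\mapsto w$ is injective, because $w$ determines the minimiser and the support of the minimiser determines $r$. It is therefore an increasing homeomorphism from $(0,\infty)$ onto $(w_0,l)$, and $D$ is continuous in $w$. This completes the minimisation of $\mathcal E$ for all $k>-2$ and all $w$.

*The profile of [1] and the nature of the transition.* We now prove the Proposition. Setting $c=b$ in case (iii) gives exactly (12). So the normalised profiles (12) are the members $\theta=0$ of the family (8)–(10). They form a weakly continuous branch indexed by $r$, and by the Lemma their potential is constant on the bulk. As $r\to0$, Eq. (10) gives $h^{k+2}\to k(k+1)$, $w\to w_c$ and $D\to1$. As $r\to\infty$, it gives $w\to l$ and $\rho^I\to\rho^{\rm uc}$.

However, (19) with $\theta=0$ and $s=1$ gives $U(w)<\mu$. By (13), moving a small fraction $\epsilon$ of the bulk onto the wall changes the energy by

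$$
\epsilon\,(1-D)\,[U(w)-\mu]+O(\epsilon^2)<0 .
$$

So $\rho^I$ is never the minimiser.

Finally, $\mathcal E[\rho^I]-\mathcal E[\delta(y-w)]$ is continuous along the branch, since $V$ is continuous and the supports stay bounded. It is positive wherever $w\le w_0$, because the pure peak is then the unique minimiser. Such points exist, since $w_c/w_0=(|k|\,2^{1-|k|})^{1/(k+2)}>1$. The difference is negative for large $r$, because $\rho^{\rm uc}$ is the unique minimiser at $w=l$. Hence it changes sign, and it can vanish only where $w>w_0$. ∎

For $k=-3/2$ we have $w_c=-9/16$ and $w_0=-1/2$, while the crossing found numerically in [1] lies at $-0.441$. The jump reported there comes from comparing two profiles, neither of which is the minimiser at that wall position. The left edge of the support does jump at $w_0$, because the bulk disappears at the finite distance $h_0$ from the wall.

## 4. Conclusions

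We have determined the limiting density of the one-dimensional harmonically confined Riesz gas at fixed temperature, for every $k>-2$ and every scaled wall position. The long-ranged cases rest on the identity (16). It expresses the excess potential outside the bulk through the same function $f$ that gives the density inside. For $-1<k<1$, minimality then follows from $f\ge0$. For $-2<k<-1$, one also needs equal potentials in the bulk and in the peak, which is condition (11).

These results concern equilibrium only. We have not studied the lifetime of the long-lived states seen in the simulations of [1]. It would also be natural to use (8) to revisit the left large-deviation function of the rightmost particle [3] for $-2<k<-1$.

## Appendix. The large-$N$ limit

We prove the convergence statement of the Theorem by the standard Laplace argument; see [12] for long-ranged and [13] for short-ranged gases. For $k\ge1$ we group pairs by the difference of their ranks, as in [2, 14].

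Up to a constant factor, the Boltzmann weight on $(-\infty,w]^N$ is $e^{-\Lambda H_N}$, where

$$
\Lambda=\beta NL_N^2\gg N,\qquad H_N=\frac1N\sum_i\frac{y_i^2}2+\frac1{NL_N^{k+2}}\sum_{i<j}V(y_i-y_j).
$$

Let $Z=\int e^{-\Lambda H_N}d^Ny$ and $\mathcal E^*=\mathcal E[\rho^*]$. Fix $\epsilon>0$ and a compactly supported $C^1$ function $\psi$. Let $\Omega_N$ be the set of configurations with $|\int\psi\,d(\hat\rho_N-\rho^*)|\ge\epsilon$. We shall show that

$$
\liminf_{N\to\infty}\ \inf_{\Omega_N}H_N>\mathcal E^*, \tag{A.1}
$$

$$
\limsup_{N\to\infty}\,\big(-\Lambda^{-1}\ln Z\big)\le\mathcal E^*. \tag{A.2}
$$

These two bounds suffice. Below, $C$ denotes constants independent of $N$. For $k<1$ we have $V(x-y)\ge-(x^2+y^2)/4-C$, and for $k\ge1$ we have $V>0$. In both cases

$$
H_N\ge\frac1{4N}\sum_iy_i^2-C. \tag{A.3}
$$

So $\int e^{-NH_N}d^Ny\le e^{CN}$, and

$$
\operatorname{Prob}(\Omega_N)\le Z^{-1}\exp\Big[CN-(\Lambda-N)\inf_{\Omega_N}H_N\Big]\to0 .
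$$

Since $\rho^*$ is a probability measure and $\psi,\epsilon$ are arbitrary, $\hat\rho_N\to\rho^*$ weakly in probability. Bounded convergence gives the same limit for $\langle\hat\rho_N\rangle$.

### A.1. Regimes 2 and 3: $-2<k<1$

Let $K(x,y)=(x^2+y^2)/4+V(x-y)/2$. For each $m>0$ the function $\min(K,m)$ is bounded and continuous, and

$$
H_N\ge\iint\min(K,m)\,d\hat\rho_N\,d\hat\rho_N-\frac mN .
$$

If (A.1) failed, there would be configurations in $\Omega_N$, along a subsequence, with $\limsup H_N\le\mathcal E^*$. By (A.3) their empirical measures are tight, so they have a weak limit point $\sigma\ne\rho^*$. Letting $N\to\infty$ and then $m\to\infty$ gives $\mathcal E[\sigma]\le\mathcal E^*$, which contradicts uniqueness.

For (A.2), let $\sigma$ be the uniform average of the translates of $\rho^*$ by amounts in $[-\eta,0]$. Its density is at most $1/\eta$. By positivity of the kernel, the mutual energy of two translates is at most their common self-energy. Hence $\mathcal E[\sigma]\le\mathcal E^*+O(\eta)$. Jensen's inequality gives

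$$
\ln Z\ge N\ln\eta-\Lambda\int H_N\,d\sigma^{\otimes N}=-\Lambda\,\big(\mathcal E[\sigma]+o(1)\big).
$$

Letting $\eta\to0$ proves (A.2).

### A.2. Regime 1: $k\ge1$

Order the particles, and put $J_{ij}=[y_i,y_{i+j}]$ and $d_{ij}=N|J_{ij}|/j$. The interaction part of $H_N$ is $\sum_{j=1}^{N-1}\omega_jS_j$, where

$$
S_j=\frac1N\sum_{i=1}^{N-j}d_{ij}^{-k},\qquad \omega_j=\frac{N^k}{L_N^{k+2}\,j^k},\qquad \sum_j\omega_j\to\zeta_k,\qquad \sum_j\omega_j\,\frac jN\to0 .
$$

For fixed $j$, the intervals $J_{ij}$ split into at most $j$ families with disjoint interiors. So for a function $\chi$ of bounded variation and any points $\xi_i\in J_{ij}$,

$$
\frac1N\sum_{i=1}^{N-j}\chi(\xi_i)=\int\chi\,d\hat\rho_N+O(j/N), \tag{A.4}
$$

uniformly over configurations.

To prove (A.1), let $\varphi=((\rho^*)^k+\tau\psi)_+^{1/k}$ on $(-\infty,w]$, with $\tau$ real. Then $\varphi^k$ is Lipschitz with compact support. Apply the tangent-line inequality $d^{-k}\ge(k+1)s^k-ks^{k+1}d$ with $d=d_{ij}$ and $s=\min_{J_{ij}}\varphi$. The splitting above and (A.4) give

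$$
S_j\ge(k+1)\int\varphi^k\,d\hat\rho_N-k\int\varphi^{k+1}dy-O(j/N).
$$

We have $\varphi^k\ge(\rho^*)^k+\tau\psi$. Since $u\mapsto u_+^{1+1/k}$ is $C^1$,

$$
k\int\varphi^{k+1}dy=k\int(\rho^*)^{k+1}dy+(k+1)\,\tau\int\psi\,d\rho^*+o(\tau).
$$

By (17), $\int U\,d\hat\rho_N\ge\int U\,d\rho^*=\mathcal E^*+k\zeta_k\int(\rho^*)^{k+1}dy$. Summing over $j$ therefore gives

$$
H_N\ge\mathcal E^*+(k+1)\zeta_k\,\tau\int\psi\,d(\hat\rho_N-\rho^*)-o(\tau)-o_N(1).
$$

Both errors are uniform over configurations. The first does not depend on $N$, and the second vanishes as $N\to\infty$ at fixed $\tau$. Fix $|\tau|$ small and give $\tau$ the sign of the integral. This proves (A.1).

To prove (A.2), let $\Phi$ be the distribution function of $\rho^*$ and fix $0<\eta<1$. Consider the configurations with $i-1<N\Phi(y_i)<i-1+\eta$ for all $i$. Together with their permutations they have volume at least $N!\,[\eta/(N\max\rho^*)]^N\ge e^{-CN}$.

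For such a configuration, the mean value theorem gives points $\xi_i\in J_{ij}$ with $\rho^*(\xi_i)\,d_{ij}\ge1-\eta$. So by (A.4),

$$
S_j\le(1-\eta)^{-k}\Big[\int(\rho^*)^k\,d\hat\rho_N+O(j/N)\Big].
$$

All the particles lie in the support of $\rho^*$, and the distribution function of $\hat\rho_N$ is within $1/N$ of $\Phi$. Hence $H_N\le(1-\eta)^{-k}\mathcal E^*+o(1)$ uniformly on this set. Restricting $Z$ to it and letting $\eta\to0$ proves (A.2). ∎
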